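\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\df}{\doteq}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Dir}{\mathrm{Dir}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{property}{Property}[section]
\newenvironment{pf}{\par\noindent\textbf{Proof.}}{\hfill$\square$\par\medskip}

\begin{document}

\title{An Exactly Solvable Variant of Perturbed Learning Automata for Potential Games with Noisy Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We introduce a variant of perturbed learning automata in which each agent keeps reinforcing its last successful action, with a Beta-distributed step. In each round all agents play from their strategies, and one agent revises using a single unbiased measurement of its utility, with values in $[0,1]$. In every finite exact potential game we obtain the invariant probability measure in closed form, at fixed step-size and perturbation rate. It is a Dirichlet law tilted by the exponential of the potential. It depends neither on the law of the noise nor on the revision schedule, provided the schedule is independent of play and every agent revises infinitely often. Consequently, the long-run potential per agent is close to its global maximum, with parameters that do not depend on the number of agents. We prove that no ergodic rule that responds to payoffs, takes boundedly many measurements per revision and holds one of finitely many strategies between revisions can share this independence of the schedule. For uniformly random revisions and perturbations that are not exponentially rare, we also find the exact exponent of the mixing time as both parameters vanish. It never exceeds that of log-linear learning at the same temperature, and it can be smaller by any factor.
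\end{abstract}

\section{Introduction}\label{sec:intro}

Many distributed optimization problems can be posed as potential games, with the global objective as the potential. The standard algorithm for them is log-linear learning \cite{Blume}. Its appeal comes from one formula: at temperature $\epsilon$, its stationary distribution is proportional to $e^{\Phi/\epsilon}$, where $\Phi$ is the potential. The formula holds at every temperature, for any number of agents, and in whatever order the agents take their turns. However, a revising agent needs the exact utility of each of its actions.

In applications an agent often has only a noisy measurement of the utility of the action it has just played. Reinforcement schemes are designed for this situation, since their strategy vectors average the measurements over time. Their long-run behavior is much less well understood. Chasparis \cite{Cha17} proposed to study one such scheme, \emph{perturbed learning automata}, through the invariant measure of its Markov chain. He showed that this measure reduces to that of a finite chain when the perturbation vanishes. His motivation was a gap between two families of rules. Aspiration-based rules have strong selection guarantees, but had dealt with noise only through synchronized exploration. Reinforcement rules tolerate noise, but lacked such guarantees.

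This suggests the following question. \emph{Can a reinforcement rule that uses one noisy measurement per revision have an exact Gibbs law, as log-linear learning does?} We show that it can. We also show that a continuum of mixed strategies is necessary for a law that is independent of the order of revisions. This gives a precise sense in which strategy vectors are needed to filter noise.

Section~\ref{sec:model} describes the dynamics, earlier work and the contributions. Section~\ref{sec:main} states the main results, and Section~\ref{sec:derivation} derives the invariant measure. Section~\ref{sec:stable} treats optimality, convergence time and games without a potential. Section~\ref{sec:illustration} gives two illustrations, and Section~\ref{sec:conclusions} concludes.

\textbf{Notation:}
\begin{itemize}
\item $\Delta(m)$ is the set of probability vectors in $\mathbb{R}^m$, and $e_1,\dots,e_m$ are its vertices. On $\Delta(m)$, $dx$ is Lebesgue measure in any $m-1$ of the coordinates.
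\item $\nu[f]\df\int f\,d\nu$ and $\|\nu-\nu'\|\df\sup_A|\nu(A)-\nu'(A)|$.
\item $r_+\df\max\{r,0\}$ and $h(\lambda)\df-\lambda\log\lambda-(1-\lambda)\log(1-\lambda)$.
\item ``i.p.m.'' stands for invariant probability measure.
\end{itemize}

\section{Persistent Learning Automata}\label{sec:model}

\subsection{Terminology}

There are $n$ agents. Agent $i$ has the action set $\cA_i=\{1,\dots,m_i\}$, with $m_i\ge2$, and a utility function $u_i:\cA\to[0,1]$, where $\cA\df\prod_i\cA_i$. Strategy profiles belong to $\cX\df\prod_i\Delta(m_i)$. Functions on $\cA$ are extended to $\cX$ by taking expectations under independent play, so the extensions are affine in each $x_i$.

The game is an (exact) \emph{potential game} \cite{MS} if there is $\Phi:\cA\to\mathbb{R}$ such that, for every $i$, the difference $u_i-\Phi$ does not depend on the action of agent $i$. We write $\Phi^*\df\max\Phi$. The following is our only assumption on the noise.

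\begin{property}[Unbiased measurements]\label{P:noise}
When the profile $\alpha$ is played, the measurement $\tilde u$ of agent $i$ lies in $[0,1]$. Its conditional mean, given $\alpha$ and the past, is $u_i(\alpha)$.
\end{property}

The noise need not be small, and its law may depend on the profile. For example, $\tilde u$ may be a single bit. Any bounded measurements can be rescaled to $[0,1]$.

\subsection{The dynamics}

Agent $i$ stores a strategy $x_i\in\Delta(m_i)$ and one action $a_i\in\cA_i$, which we call its \emph{target}. The parameters are a step-size $\epsilon\in(0,1]$ and a perturbation rate $\lambda\in(0,1)$. The rule is given in Table~\ref{Tb:rule}.

\begin{table}[t]
\caption{Persistent Learning Automata}\label{Tb:rule}
\fbox{\small\begin{minipage}{0.46\textwidth}
In each round the schedule names one agent $i$.
\begin{enumerate}
\item (\emph{evaluation}) Every agent $j$ independently draws an action $\alpha_j$ from $x_j$. Agent $i$ receives a measurement $\tilde u$ of $u_i(\alpha)$.
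\item (\emph{target update}) With probability $\lambda$, agent $i$ \emph{trembles} and draws $a_i$ uniformly from $\cA_i$. Otherwise,
\[
a_i\leftarrow\begin{cases}\alpha_i&\text{with probability }\tilde u,\\ a_i&\text{with probability }1-\tilde u.\end{cases}
\]
\item (\emph{strategy update}) Agent $i$ draws an independent exponential variable $E$ of mean one and sets
\[
x_i\leftarrow x_i+W\,(e_{a_i}-x_i),\qquad W\df1-e^{-\epsilon E}.
\]
\end{enumerate}
\end{minipage}}
\end{table}

The step $W$ has the $\mathrm{Beta}(1,1/\epsilon)$ law, with mean $\epsilon/(1+\epsilon)$. The \emph{schedule} is any deterministic sequence of agents, or any random sequence independent of the other randomness. It is \emph{fair} if every agent appears infinitely often. It is \emph{uniform} if its terms are independent and uniformly distributed. Independent private Poisson clocks, with arbitrary positive rates, produce a fair schedule without any coordination.

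The rule of \cite{Cha17} is $x_i\leftarrow x_i+\epsilon u_i(\alpha)(e_{\alpha_i}-x_i)$, applied by all agents at once, with trembles in the action played. There, a better action earns a longer step. Here, a better action is more likely to become the target, and the target is reinforced until it is replaced. In addition, our steps are random, trembles act on the target, and agents revise one at a time. All our positive results concern Table~\ref{Tb:rule}, and not the rule of \cite{Cha17}.

\subsection{Related work}

\subsubsection*{Learning automata}
The usual analysis passes to a differential equation, which identifies Nash equilibria but does not rank them \cite{SPT,CSR}. Thathachar and Phansalkar \cite{TP} added a random drive to obtain global optimization of a common payoff, through a diffusion limit. The analysis of \cite{Cha17} takes $\lambda\to0$ and then $\epsilon\to0$. It has been extended to automata with aspiration levels, under sufficiently small noise, in weakly acyclic games \cite{Cha25a,Cha25b}.

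We do not use the transition estimate of \cite[Lemma~5.2]{Cha17}, which cannot hold in the generality stated there. If all utilities equal $u$, the deviating agent's strategy is a bounded martingale. The transition probability after a tremble is then $\epsilon u$, which is not exponentially small.

\subsubsection*{Log-linear learning}
Payoff-based and noisy versions select potential maximizers in suitable limits \cite{MaS,LM}. Finite-time bounds appear in \cite{MOK}, where the error term due to corrupted utilities grows exponentially with the number of agents. With \emph{exact} measurements a payoff-based Gibbs law is elementary: the revising agent redraws its action uniformly with probability $e^{-u_i(\alpha)/\epsilon}$. General noise destroys this, because $\Exp e^{-\tilde u/\epsilon}$ is not determined by $\Exp\tilde u$.

\subsubsection*{Aspiration-based learning and $Q$-learning}
The rule of \cite{MYP} selects welfare maximizers in interdependent games, from exact payoffs. Noise is handled in \cite{MYAS} by common exploration phases. Unsynchronized phases suffice to reach some equilibrium of a weakly acyclic game with high probability \cite{YAY}.

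\subsubsection*{Random walks in a simplex}
Our closest mathematical antecedents lie outside game theory. Sethuraman \cite{Seth} showed that $\mathrm{Beta}(1,\cdot)$ steps toward independent random vertices preserve a Dirichlet law; see also \cite{DF}. For position-dependent choices of the vertex, the invariant density is known on an interval \cite{MB}. On a simplex it is known to be Dirichlet for a family of affine choice probabilities \cite{NV}. Our Lemma~\ref{L:smooth} follows the minorization argument of \cite{NV}. The tilted law that we obtain has the form of Wright's distribution for diffusion models in population genetics \cite{Wright}. That an auxiliary direction variable can make a sampler exact despite noisy information is the principle of the subsampled Zig-Zag process \cite{BFR}, which has been adapted to the simplex \cite{TDZ}. Those samplers query gradient estimates in continuous time.

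\subsection{Contributions}

\begin{enumerate}
\item[(C1)] In every finite potential game we compute the i.p.m.\ at fixed $\epsilon$ and $\lambda$, and prove convergence to it under every fair schedule. The agents' revisions have a common i.p.m.\ only in potential games (Theorem~\ref{T:main}).
\item[(C2)] No ergodic, payoff-responsive rule with boundedly many measurements per revision and finitely many strategies between revisions has such a common i.p.m.\ in all potential games, whatever its memory (Theorem~\ref{T:nogo}).
\item[(C3)] In potential games, the long-run loss of potential per agent is at most $(\epsilon\log\max_im_i+h(\lambda))/(1-\lambda)$. No order of limits is needed to select the global maximizers (Theorem~\ref{T:opt}).
\item[(C4)] For the uniform schedule, as $\epsilon,\lambda\to0$ with $\epsilon\log\lambda\to0$, the mixing time is governed by the barriers of the potential in the space of \emph{mixed} strategies (Theorem~\ref{T:time}).
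\item[(C5)] In arbitrary games, under the uniform schedule, we compute exactly the finite chain that arises as $\lambda\to0$ (Theorem~\ref{T:general}).
\end{enumerate}
To our knowledge, (C1) is the first exact Gibbs law, valid in all potential games, for a rule that uses one measurement per revision under arbitrary bounded unbiased noise.

\section{The Invariant Measure}\label{sec:main}

\subsection{Terminology and notation}

The state is $z=(a,x)\in\cZ\df\cA\times\cX$, with components $z_i=(a_i,x_i)$. Let $K_i$ be the transition kernel of a revision by agent $i$. Put $p_b\df u_i(b,x_{-i})$. By Property~\ref{P:noise}, the new target equals $b$ with probability
\begin{equation}\label{eq:target}
\frac{\lambda}{m_i}+(1-\lambda)\Big[x_{ib}\,p_b+\big(1-\langle x_i,p\rangle\big)\mathbf{1}\{a_i=b\}\Big].
\end{equation}
Thus $K_i$ does not depend on the law of the noise. Define
\[
\theta\df\frac{1-\lambda}{\epsilon},\qquad\kappa_i\df\frac{\lambda}{m_i\epsilon}.
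\]
Let $\Dir$ be the product of symmetric Dirichlet laws on $\cX$, with density proportional to $\prod_{i,b}x_{ib}^{\kappa_i-1}$.

\subsection{Main results}

\begin{theorem}[Exact Gibbs law]\label{T:main}
Fix $\epsilon\in(0,1]$ and $\lambda\in(0,1)$.
\begin{itemize}
\item[(a)] In a potential game, every $K_i$ preserves the probability measure
\begin{equation}\label{eq:mu}
\mu(a,dx)\df\frac1Z\Big(\prod_{i=1}^nx_{ia_i}\Big)e^{\theta\Phi(x)}\,\Dir(dx),
\end{equation}
where $Z\df\Dir[e^{\theta\Phi}]$.
\item[(b)] In a potential game, for every initial state and every fair schedule, the law of the state converges to $\mu$ in total variation.
\item[(c)] Conversely, if $K_1,\dots,K_n$ have a common i.p.m., then the game is a potential game.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{sec:derivation}. The next result explains why the agents must carry real-valued strategies. Two agents with two actions suffice to show this.

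\begin{definition}[General rule]\label{D:rule}
A \emph{rule} for the actions $\{0,1\}$ consists of a measurable space $\Xi$ of internal states, a measurable map $w:\Xi\to[0,1]$, and a revision procedure. While another agent revises, an agent in state $\xi$ plays action $1$ with probability $w(\xi)$, independently at each play. At its own revision it plays a bounded number of times, choosing its actions in any way. It receives a measurement in $\{0,1\}$ each time and then moves to a new state.

Let $K_p$ be its revision kernel when action $b$ returns $1$ with probability $p_b$. The rule is \emph{ergodic} if, for each $p\in(0,1)^2$, the kernel $K_p$ has an i.p.m.\ $\pi_p$ with $t^{-1}\sum_{s<t}K_p^s(\xi,A)\to\pi_p(A)$ for all $\xi$ and $A$.
\end{definition}

\begin{theorem}[Necessity of mixed strategies]\label{T:nogo}
Let two agents use the same ergodic rule, and let $w$ take finitely many values. Suppose that their revision kernels have a common i.p.m.\ in every $2\times2$ potential game with utilities in $(0,1)$. Then the law of $w$ under $\pi_p$ does not depend on $p$. That is, the strategies held in the long run do not respond to the payoffs.
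\end{theorem}
\begin{pf}
See Appendix~\ref{A:nogo}.
\end{pf}

\subsection{Discussion}

Under $\mu$, the strategy profile has density proportional to $e^{\theta\Phi}$ with respect to $\Dir$. Given the strategies, the targets are independent samples from them. Since each $K_i$ preserves $\mu$ separately, one agent may revise arbitrarily more often than another without affecting the limit.

Theorem~\ref{T:nogo} places no restriction on $\Xi$. The internal state may include aspiration levels, moods, counters or $Q$-values. The theorem applies to any ergodic rule in Definition~\ref{D:rule} that holds a pure action between revisions, with or without a fixed exploration probability.

\section{Technical Derivation}\label{sec:derivation}

We first solve the problem of one agent facing fixed mean utilities. We then show that the initial state is forgotten under any fair schedule.

\subsection{A single agent}

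We drop the index $i$. On the interior of $\Delta(m)$ define
\[
\sigma(dx)\df\frac{dx}{\prod_bx_b},\qquad F(x)\df e^{\theta\langle x,p\rangle}\prod_bx_b^{\kappa}.
\]

\begin{proposition}\label{Pr:single}
For every $p\in[0,1]^m$, one revision preserves the finite measure $x_aF(x)\sigma(dx)$ on pairs $(a,x)$.
\end{proposition}
\begin{pf}
Fix an action $b$. Consider the flow $\phi_t(x)\df e_b+e^{-t}(x-e_b)$, and let $\partial_b$ denote differentiation along it. The strategy update with target $b$ is $x\mapsto\phi_{\epsilon E}(x)$. Put
\[
\sigma_b(dx)\df x_b\,\sigma(dx)=\prod_{c\ne b}\frac{dx_c}{x_c}.
\]
In the coordinates $(\log x_c)_{c\ne b}$, the measure $\sigma_b$ is Lebesgue measure and $\phi_t$ is a translation.

\emph{Target update.} Given $x$, the old target has law $x$. By (\ref{eq:target}), the new target equals $b$ with conditional probability
\[
g_b(x)=\frac\lambda m+(1-\lambda)\,x_b\big(1+p_b-\langle x,p\rangle\big).
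\]
On the other hand,
\[
\epsilon\,\partial_b\log F=(1-\lambda)\big(p_b-\langle x,p\rangle\big)+\frac{\lambda}{mx_b}-\lambda .
\]
Hence $g_b=x_b(1+\epsilon\,\partial_b\log F)$. After the target update, the part of the measure with target $b$ is therefore $(F+\epsilon\,\partial_bF)\,\sigma_b$.

\emph{Strategy update.} The backward orbit $\phi_{-t}(x)$ stays in the simplex until $\tau=-\log(1-x_b)$, when its $b$th coordinate vanishes. The new density at $x$, with respect to $\sigma_b$, is
\begin{align*}
&\int_0^\tau\frac{e^{-t/\epsilon}}{\epsilon}\,(F+\epsilon\,\partial_bF)(\phi_{-t}(x))\,dt\\
&\qquad=-\int_0^\tau\frac{d}{dt}\Big[e^{-t/\epsilon}F(\phi_{-t}(x))\Big]dt=F(x).
\end{align*}
The boundary term at $\tau$ is zero because $\kappa>0$. The part with target $b$ is thus $F\sigma_b=x_bF\sigma$, as it was initially.
\end{pf}

In words, the measurement applies the operator $1+\epsilon\,\partial_b$ to the density, and the random step applies its inverse.

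\subsection{Loss of memory}

\begin{lemma}\label{L:smooth}
Start from any $x\in\Delta(m)$ and perform $m$ strategy updates with the targets $1,\dots,m$. The result has a density at least $(\min_bx'_b/x_b)^{1/\epsilon}$ at each interior point $x'$. Here $x'_b/0=\infty$.
\end{lemma}
\begin{pf}
The result is $x'=y_0x+\sum_by_be_b$, where
\[
y_b=W_b\prod_{c>b}(1-W_c),\quad y_0=\prod_c(1-W_c)=1-\sum_{b\ge1}y_b .
\]
The steps have joint density $\epsilon^{-m}y_0^{1/\epsilon-1}$. The map from the steps to $(y_1,\dots,y_m)$ is a triangular bijection onto $\{y_0,\dots,y_m>0\}$, with Jacobian at most one. The further change of variables to $(y_0,x'_1,\dots,x'_{m-1})$ has Jacobian one in absolute value. For fixed $x'$, the range of $y_0$ is $0<y_0<\min_bx'_b/x_b$. Integrating over this range gives the bound, with an extra factor $\epsilon^{1-m}\ge1$.
\end{pf}

Call a finite sequence of revisions \emph{complete} if each agent $i$ appears in it at least $m_i$ times.

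\begin{proposition}\label{Pr:doeblin}
There are $\gamma_0>0$ and a probability measure $\psi$, depending only on $\epsilon$, $\lambda$ and $m_1,\dots,m_n$, with the following property. In any game, the kernel $K$ of any complete sequence satisfies $K(z,\cdot)\ge\gamma_0\psi$ for all $z$.
\end{proposition}
\begin{pf}
Realize each revision as a function of the state and of fresh independent variables. Call the last $m_i$ revisions of agent $i$ its \emph{final block}. Condition on the event that each final block consists of trembles to the targets $1,\dots,m_i$, in that order. This event has probability $\prod_i(\lambda/m_i)^{m_i}$, is independent of the steps, and determines the final targets.

Number the agents in the order in which their final blocks begin, and let $\mathbf W_i$ be the steps of block $i$. Condition also on all variables other than $\mathbf W_1,\dots,\mathbf W_n$. The strategy of agent $i$ at the start of its block is then a function of $\mathbf W_1,\dots,\mathbf W_{i-1}$. So are the final strategies of agents $1,\dots,i-1$. Given these variables, Lemma~\ref{L:smooth} shows that the final strategy of agent $i$ has density at least $(\min_bx'_{ib})^{1/\epsilon}$. The joint density is therefore at least $\prod_i(\min_bx'_{ib})^{1/\epsilon}$.
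\end{pf}

\subsection{Proof of Theorem~\ref{T:main}}

(a) Fix $z_{-i}$ and let $p=u_i(\cdot,x_{-i})$. The difference $\Phi(x)-\langle x_i,p\rangle$ does not depend on $x_i$. Hence the conditional law of $z_i$ under $\mu$ is the normalized measure of Proposition~\ref{Pr:single}. The kernel $K_i$ preserves this law and leaves $z_{-i}$ unchanged.

(b) Condition on the schedule and cut it into consecutive complete sequences. By (a), no revision increases the distance to $\mu$. By Proposition~\ref{Pr:doeblin}, each complete sequence multiplies this distance by at most $1-\gamma_0$.

(c) Let $\mu'$ be a common i.p.m. Since $K_i$ fixes $z_{-i}$, almost every conditional law of $z_i$ given $z_{-i}$ is invariant for the single-agent chain. That chain has only one i.p.m., by Proposition~\ref{Pr:doeblin} with $n=1$. So the conditional law has density proportional to $e^{\theta u_i(x)}$ with respect to $\nu_i$, where $\nu=\bigotimes_i\nu_i$ is the measure (\ref{eq:mu}) with $\Phi=0$.

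Resampling $z_1,\dots,z_n$ in turn from these conditional laws preserves $\mu'$. Hence $\mu'$ has a positive density $f$ with respect to $\nu$. Up to null sets, $\log f-\theta u_i$ does not depend on $z_i$. For $i\ne j$, the function $u_i-u_j$ is therefore almost everywhere the sum of a function independent of $z_i$ and one independent of $z_j$. Its mixed second differences in $(x_i,x_j)$ vanish almost everywhere, and thus everywhere by continuity. At pure profiles this is the four-cycle condition that characterizes potential games \cite[Cor.~2.9]{MS}.\hfill$\square$

\section{Stochastically Stable States}\label{sec:stable}

\subsection{Global optimality}

\begin{theorem}[Optimality]\label{T:opt}
Consider a potential game and a fair schedule, and let
\[
\Gamma\df\frac{\epsilon\log|\cA|+n\,h(\lambda)}{1-\lambda}.
\]
\begin{itemize}
\item[(a)] The profile $\alpha(t)$ played in round $t$ satisfies
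\[
\lim_{t\to\infty}\Exp\,\Phi(\alpha(t))\ge\Phi^*-\Gamma .
\]
Moreover, $\mu(\Phi(x)\le\Phi^*-\Gamma-r)\le e^{-\theta r}$ for all $r\ge0$.
\item[(b)] As $(\epsilon,\lambda)\to0$ in any manner, the limiting probability of playing a maximizer of $\Phi$ tends to one.
\item[(c)] As $\lambda\to0$ with $\epsilon$ fixed, $\mu$ converges weakly to the law that gives each pure state $s_\alpha\df(\alpha,(e_{\alpha_i})_i)$ a mass proportional to $e^{\Phi(\alpha)/\epsilon}$.
\end{itemize}
\end{theorem}
\begin{pf}
Let $\alpha^*$ maximize $\Phi$, and put $y_i=x_{i\alpha_i^*}$. A unilateral deviation changes $\Phi$ by at most one, so
\[
\Phi(x)\ge\Phi^*-\sum_i(1-y_i)\ge\Phi^*+\sum_i\log y_i .
\]
Thus $Z\ge e^{\theta\Phi^*}\prod_i\Dir[y_i^\theta]$. Next,
\[
\Dir[y_i^\theta]\ge\Dir[y_i^{\theta+1}]=m_i^{-1}\,\Exp Y^\theta,
\]
where $Y$ has the law $\mathrm{Beta}(\kappa_i+1,(m_i-1)\kappa_i)$. The likelihood ratio of this law to $\mathrm{Beta}(1,\lambda/\epsilon)$ is increasing. Hence $Y\ge1-\lambda$ with probability at least $\lambda^{\lambda/\epsilon}$, and $\Exp Y^\theta\ge e^{-h(\lambda)/\epsilon}$. We conclude that
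\begin{equation}\label{eq:Z}
Z\ge e^{\theta(\Phi^*-\Gamma)} .
\end{equation}
The tail bound follows from (\ref{eq:mu}) and (\ref{eq:Z}). The relative entropy of the law of $x$ with respect to $\Dir$ is $\theta\mu[\Phi(x)]-\log Z\ge0$, so $\mu[\Phi(x)]\ge\Phi^*-\Gamma$. Since play is drawn from $x$, Theorem~\ref{T:main}(b) gives (a). Part (b) follows because $\cA$ is finite and $\Gamma\to0$. Part (c) holds because $\Dir$ converges weakly to the uniform law on the vertices of $\cX$.
\end{pf}

With at most $m$ actions per agent, $\Gamma/n\le(\epsilon\log m+h(\lambda))/(1-\lambda)$. One choice of parameters therefore gives the same long-run guarantee per agent for every population size and every interaction structure.

Theorem~\ref{T:opt} also applies to arbitrary games if one bit may be communicated per round. Let the coin of bias $\tilde u$ in step 2 be tossed by a uniformly chosen agent, using its own measurement. The dynamics are then those of the game with common utility $\bar u=n^{-1}\sum_ju_j$. The long-run value of $\bar u$ is within $\Gamma$ of its maximum.

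\subsection{Convergence time}

Consider a potential game with the uniform schedule. Let $P\df n^{-1}\sum_iK_i$ and
\[
\tmix\df\min\{t:\sup_z\|P^t(z,\cdot)-\mu\|\le1/4\}.
\]

\begin{definition}[Mixed depth]
Fix a vertex $x^*$ of $\cX$ that maximizes $\Phi$. The \emph{mixed depth} is
\[
D\df\sup_{x\in\cX}\ \inf_\omega\ \max_{0\le s\le1}\big[\Phi(x)-\Phi(\omega(s))\big],
\]
where $\omega$ ranges over continuous paths in $\cX$ from $x$ to $x^*$.
\end{definition}

\begin{theorem}[Mixing exponent]\label{T:time}
Fix a potential game and use the uniform schedule. If $\epsilon\to0$, $\lambda\to0$ and $\epsilon\log\lambda\to0$, then $\epsilon\log\tmix\to D$.
\end{theorem}
\begin{pf}
See Appendix~\ref{A:time}.
\end{pf}

This regime includes $\lambda=\epsilon$. The exponent of log-linear learning at temperature $\epsilon$ is the classical critical depth $D_{\rm pure}$ \cite{HS}. It is defined in the same way, with $x$ a vertex and $\omega$ a path along edges of $\cX$. We always have $D\le D_{\rm pure}$. Indeed, from any $x$ we can move the agents one at a time to pure best responses, which does not decrease $\Phi$, and then follow edges. Section~\ref{sec:2x2} shows that $D/D_{\rm pure}$ can be arbitrarily small. A related advantage of mixed strategies is known for estimation-of-distribution algorithms \cite{Doerr}.

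The comparison is at equal $\epsilon$, that is, at equal exponential odds against an inferior equilibrium. It is not a comparison at equal error probability, since our agents keep slightly mixed strategies.

\subsection{Games without a potential}

For general games we follow the reduction of \cite[Thm.~3.1]{Cha17}; see also \cite{FI}. For our rule the resulting finite chain is explicit. Define
\begin{equation}\label{eq:rho}
\rho(p,q)\df\Big(1+\frac p\epsilon\int_0^1e^{(p-q)v/\epsilon}\,dv\Big)^{-1}.
\end{equation}

\begin{theorem}[Exact one-step transitions]\label{T:general}
In any game, under the uniform schedule, there is a unique i.p.m.\ $\mu_\lambda$. As $\lambda\to0$ with $\epsilon$ fixed, it converges weakly to $\sum_\alpha\pi(\alpha)\delta_{s_\alpha}$. Here $\pi$ is the stationary distribution of the irreducible chain on $\cA$ that moves only by unilateral deviations, with
\[
\hat P(\alpha,\alpha')=\frac{\rho\big(u_i(\alpha),u_i(\alpha')\big)}{n\,m_i}
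\]
whenever $\alpha'$ differs from $\alpha$ exactly in coordinate $i$.
\end{theorem}
\begin{pf}
See Appendix~\ref{A:general}.
\end{pf}

As $\epsilon\to0$, formula (\ref{eq:rho}) gives
\begin{equation}\label{eq:res}
-\epsilon\log\rho(p,q)\to(p-q)_+ .
\end{equation}
So the resistance of a deviation is the utility that the deviator loses. For $p,q>0$ it also gives $\rho(p,q)\to(1-p/q)_+$, and the limiting chain makes exactly the strict improvements. Suppose that utilities are positive and the game is weakly acyclic, meaning that some path of strict improvements leads from each profile to a pure Nash equilibrium. Then all other profiles are transient for the limiting chain, and $\pi$ concentrates on the pure Nash equilibria.

\section{Illustration in Coordination Games}\label{sec:illustration}

\subsection{Leaving an inferior convention}\label{sec:2x2}

Two agents both receive mean utility $A$ if both play action $1$, $B$ if both play action $2$, and zero otherwise, where $0<B<A\le1$. With $y_i=x_{i1}$ and $\bar y=B/(A+B)$,
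\[
\Phi(x)=(A+B)(y_1-\bar y)(y_2-\bar y)+\frac{AB}{A+B}.
\]
Every path between the two pure equilibria crosses the line $y_1=\bar y$, on which $\Phi=AB/(A+B)$. The diagonal never goes below this value. From every point, a path of nondecreasing potential leads to one of the two equilibria. Hence
\[
D=\frac{B^2}{A+B},\qquad D_{\rm pure}=B .
\]
Both rules select the better convention. On the exponential scale, the automata need the time of log-linear learning raised to the power $B/(A+B)<1/2$. They achieve this even if each measurement is a single bit.

\subsection{Distributed network formation}

Consider the one-way flow game \cite{BG} with restricted neighborhoods, as in \cite{Cha17}. The admissible links form a strongly connected digraph with $n\ge2$ nodes and $L$ links. Each node chooses a subset of its admissible incoming links. In the resulting network $G$, let $v_i(G)$ be the number of other nodes with a path to $i$, minus $c$ times the number of links chosen by $i$. We take $u_i=v_i/n$. In general this game has no exact potential.

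In a simulation on a ring, \cite{Cha17} observed the emergence of the efficient network, a spanning directed cycle. For our rule and cheap links, efficiency holds for every such digraph.

\begin{proposition}
Let $0<c<1/(2L)$. As $\epsilon\to0$, the distribution $\pi$ of Theorem~\ref{T:general} concentrates on the strongly connected networks with the fewest links. These are the spanning directed cycles whenever one is admissible.
\end{proposition}
\begin{pf}
For a deviation by $i$, let $r(G,G')=(v_i(G)-v_i(G'))_+$. By (\ref{eq:res}) and the tree formula \cite[Ch.~6, Lemma~3.1]{FW}, the limit $V(G)=\lim(-n\epsilon\log\pi(G))$ exists, and $\min V=0$. Call $V(G)+r(G,G')$ the \emph{exponent} of the move. Stationarity has two consequences. First, $V(G')$ is at most this exponent. Second, for any nonempty proper set of networks, the least exponents of entering and of leaving moves are equal.

Let $\cC$ be the set of strongly connected networks. If $G\notin\cC$, the set of nodes that reach some node $i$, including $i$, is proper. Some admissible link enters this set, and its head gains by adding it. So a path of zero resistance, along which $V$ does not increase, leads from $G$ into $\cC$. A node whose deviation leaves $\cC$ still reaches all others, so it must lose access to some node. Such a move has resistance at least $1-cL$. Balancing the moves into and out of $\cC$ gives $V\ge1-cL>cL$ outside $\cC$.

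On $\cC$ put $g(G)=V(G)-c|G|$, where $|G|$ is the number of links. Then $\min g\le0$. A move within $\cC$ has exponent $g(G)+c\max\{|G|,|G'|\}$. Such moves connect $\cC$, through the network of all admissible links.

Suppose that the set $\cC_0$ of minimizers of $g$ is not all of $\cC$. Then some move from $\cC_0$ to $\cC\setminus\cC_0$ has exponent at most $cL$. Each move from $\cC\setminus\cC_0$ into $\cC_0$ has a larger exponent than its reverse. Each move from outside $\cC$ has exponent above $cL$. This contradicts the balance for $\cC_0$. Hence $g$ is constant, and $V$ vanishes exactly on the networks of $\cC$ with the fewest links.
\end{pf}

\section{Conclusions \& Future Work}\label{sec:conclusions}

Remembering one action and randomizing the step makes perturbed learning automata exactly solvable in potential games, when agents revise one at a time. The resulting rule has the long-run guarantees of log-linear learning, up to an explicit term in $\lambda$, while using one noisy measurement per revision. Its law is independent of the schedule, which no payoff-responsive rule covered by Theorem~\ref{T:nogo} can achieve. We have not treated simultaneous revisions, schedules that react to play, or unbounded noise. It would also be useful to bound the mixed depth in structured classes of games with many agents.

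\appendices

\section{Proof of Theorem~\ref{T:nogo}}\label{A:nogo}

Write $\Xi_v=\{w=v\}$ and $S=\{v:\pi_p(\Xi_v)>0\}$. We first check that $S$ does not depend on $p\in(0,1)^2$. If $\pi_p(\Xi_v)=0$, then some $\xi$ satisfies $K_p^t(\xi,\Xi_v)=0$ for all $t$. Changing $p$ multiplies the probability of each finite history by a positive factor. So the same holds for every other $p'$, and ergodicity gives $\pi_{p'}(\Xi_v)=0$. If $|S|=1$ there is nothing to prove. Otherwise fix distinct $v,v'\in S$.

\emph{A family of games.} Take $p^1,p^2\in(0,1)^2$ and a small $d\in\mathbb{R}^2$. When its opponent plays action $1$ with probability $y$, let agent $i$ have the vector of mean utilities
\[
p^i(y)=p^i+\frac{y-v'}{v-v'}\,d\ \in(0,1)^2 .
\]
Both utilities have mixed second difference $(d_1-d_0)/(v-v')$, so this is a potential game. Let $\eta$ be a common i.p.m., with marginals $\eta_1$ and $\eta_2$.

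For $B\subseteq\Xi_y$, the measure $\eta(\cdot\times B)$ is invariant under $K_{p^1(y)}$. By ergodicity it is a multiple of $\pi_{p^1(y)}$. The same holds with the agents exchanged. Hence, for $A\subseteq\Xi_r$ and $B\subseteq\Xi_y$,
\begin{equation}\label{eq:compat}
\eta(A\times B)=\pi_{p^1(y)}(A)\,\eta_2(B)=\eta_1(A)\,\pi_{p^2(r)}(B).
\end{equation}
In particular both marginals are mixtures of measures $\pi_p$. Thus $M(r,y)\df\eta(\Xi_r\times\Xi_y)>0$ for all $r,y\in S$.

\emph{The law of $w$ is rational in $p$.} By (\ref{eq:compat}), $\pi_{p^1(y)}(\cdot\mid\Xi_r)=\eta_1(\cdot\mid\Xi_r)$ for $r,y\in S$. Taking $y=v'$ and $y=v$ shows that $\pi_p(\cdot\mid\Xi_r)$ is the same at $p^1$ and at $p^1+d$. Being locally constant in $p$, it equals a fixed measure $\nu_r$.

The vector $\bar\pi_p(r)\df\pi_p(\Xi_r)$ is therefore stationary for the stochastic matrix $\bar K_p(r,r')\df(\nu_rK_p)(\Xi_{r'})$ on $S$. Its entries are polynomials in $p$, because the number of measurements is bounded. It is irreducible: a closed proper subset of $S$ would never be left by the chain started from $\nu_r$ with $r$ in that subset, contrary to ergodicity. So $\bar\pi_p$ is a positive, smooth, rational function of $p$.

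\emph{Its log-ratios are affine in $p$.} Put $\ell(p)=\log(\bar\pi_p(v)/\bar\pi_p(v'))$. As in the theory of compatible conditional laws \cite{AP}, we evaluate
\[
\log\frac{M(v,v)\,M(v',v')}{M(v',v)\,M(v,v')}
\]
by each of the two expressions in (\ref{eq:compat}). This gives
\[
\ell(p^1+d)-\ell(p^1)=\ell(p^2+d)-\ell(p^2)
\]
for all $p^1,p^2$ and all sufficiently small $d$. Hence $\nabla\ell$ is constant. The exponential of a nonconstant affine function is not rational, so $\ell$ is constant. Since $v$ and $v'$ were arbitrary, $\bar\pi_p$ does not depend on $p$.\hfill$\square$

\section{Proof of Theorem~\ref{T:time}}\label{A:time}

The depth plays the same role as for Langevin diffusions \cite{HKS}. Our argument does not use reversibility. Normalize $\Phi^*=0$, and identify a set $O\subseteq\cX$ with $\cA\times O$. Open sets are relative to $\cX$.

\emph{The size of $\mu$.} By (\ref{eq:Z}), $e^{-o(1)/\epsilon}\le Z\le1$. Log-convexity of the gamma function shows that the normalizing factor of the symmetric Dirichlet density is at least $\kappa^{m-1}/m$. That density is thus at least $m^{-1}\kappa^{m-1}\prod_bx_b^\kappa$. Under our assumptions this is at least $e^{-o(1)/\epsilon}$, uniformly on compact subsets of the interior. Hence, for every fixed nonempty open $O$ and every level $l$,
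\begin{equation}\label{eq:ld}
\epsilon\log\mu(O)\to\sup_O\Phi,\qquad\mu(\Phi\le l)\le e^{(l+o(1))/\epsilon}.
\end{equation}

\emph{Lower bound.} We may assume $D>0$. Given $\delta\in(0,D)$, choose $x$ such that every path from $x$ to $x^*$ goes below $l\df\Phi(x)-D+\delta$. Then $x$ and $x^*$ lie in different components of the open set $\{\Phi>l\}$. One of these two components, say $C$, has $\mu(C)\le1/2$. By (\ref{eq:ld}), $\mu(C)\ge e^{(\Phi(x)-o(1))/\epsilon}$.

A revision moves the profile along a segment on which $\Phi$ is affine. The chain can therefore leave $C$ only by landing in $\{\Phi\le l\}$. Started from $\mu(\cdot\mid C)$, its law is at most $\mu/\mu(C)$ at all times. So it leaves $C$ within $t$ rounds with probability at most $t\,\mu(\Phi\le l)/\mu(C)$. For $t=\tmix$ this probability is at least $1/4$. Hence $\liminf\epsilon\log\tmix\ge D-\delta$.

\emph{Local minorization.} Fix $\delta\in(0,1/2)$. Cover $\cX$ by finitely many sets
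\[
B=\{x:|x_{ib}-y_{ib}|<\delta/(2m_i)\text{ for all }i,b\},\quad y\in\cX .
\]
On each of them $\Phi$ varies by at most $n\delta$. Let $\psi_B$ be the law under which $a=(m_1,\dots,m_n)$ and $x'$ is uniform on
\[
\{x'\in\cX:x'_{ib}\ge(1-\delta)(y_{ib}+\delta/(2m_i))\text{ for all }i,b\}.
\]
This compact set lies in the interior of $\cX$. It has positive volume, since $(1-\delta)(1+\delta/2)<1$. For $x'$ in it and $x\in B$ we have $x'_{ib}/x_{ib}\ge1-\delta$.

Let $N=\sum_im_i$ and $Q=P^N$. Let the agents in turn tremble to each of their targets. Lemma~\ref{L:smooth} gives, for all $z\in B$,
\begin{equation}\label{eq:local}
Q(z,\cdot)\ge\gamma\psi_B,\qquad\gamma\df c_\delta\lambda^N(1-\delta)^{n/\epsilon},
\end{equation}
with $c_\delta>0$ independent of $\epsilon$ and $\lambda$. In particular $\gamma\ge e^{-(2n\delta+o(1))/\epsilon}$.

\emph{Contraction in $L^2(\mu)$.} Let $f$ be bounded with $\mu[f]=0$. Put $g=Qf$, $c_B=\psi_B[f]$ and $\cD=\mu[f^2]-\mu[g^2]$. For $z\in B$, (\ref{eq:local}) and Jensen's inequality give
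\[
\int(f(z')-g(z))^2\,Q(z,dz')\ge\gamma\,(c_B-g(z))^2 .
\]
The integral of the left side against $\mu$ is $\cD$. Hence
\[
\int_B(g-c_B)^2d\mu\le\frac{\cD}{\gamma},\qquad(c_B-c_{B'})^2\mu(B\cap B')\le\frac{4\cD}{\gamma}.
\]
Fix a set $B^*$ of the cover that contains $x^*$. For each $B$, choose $x\in B$ and a path from $x$ to $x^*$ on which $\Phi\ge\Phi(x)-D-\delta$. There is a chain $B=B_0,\dots,B_k=B^*$ of sets of the cover that meet this path, with consecutive sets intersecting. By (\ref{eq:ld}),
\[
\mu(B)/\mu(B_{j-1}\cap B_j)\le e^{(D+(2n+1)\delta+o(1))/\epsilon}.
\]
The cover and the chains do not depend on $\epsilon$ or $\lambda$. Using $\mu[g]=0$ and summing along the chains, we obtain
\begin{align*}
\mu[g^2]&\le\mu[(g-c_{B^*})^2]\\
&\le2\sum_B\Big(\int_B(g-c_B)^2d\mu+\mu(B)(c_B-c_{B^*})^2\Big)\le\Lambda\cD,
\end{align*}
where $\Lambda=e^{(D+(4n+1)\delta+o(1))/\epsilon}$ does not depend on $f$. Equivalently, $\mu[(Qf)^2]\le(1+1/\Lambda)^{-1}\mu[f^2]$.

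\emph{Arbitrary initial states.} The density bound in the first step gives $d\psi_B/d\mu\le e^{C'/\epsilon}$ for some constant $C'$. Hence
\[
\|\psi_BQ^k-\mu\|\le e^{C'/\epsilon}(1+1/\Lambda)^{-k/2}\le1/8
\]
for all $k\ge k_0$, where $k_0=O(\Lambda/\epsilon)$. By (\ref{eq:local}), a step of $Q$ can be realized by tossing an independent coin of bias $\gamma$ and, on success, sampling from one of the laws $\psi_B$. A success occurs within $\lceil3/\gamma\rceil$ steps with probability above $7/8$. Therefore $\tmix\le N(\lceil3/\gamma\rceil+k_0)$, and $\limsup\epsilon\log\tmix\le D+(4n+1)\delta$. Letting $\delta\to0$ in both bounds completes the proof.\hfill$\square$

\section{Proof of Theorem~\ref{T:general}}\label{A:general}

Existence and uniqueness of $\mu_\lambda$ follow from Proposition~\ref{Pr:doeblin}. Write the kernel as $(1-\lambda)P_0+\lambda R$, where the revising agent never trembles under $P_0$ and always trembles under $R$. Both kernels preserve continuity of functions.

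\emph{Absorption under $P_0$.} Let $\Pi_k=\prod_{j\le k}(1-W_j)$, where $W_j$ are the successive steps of a given agent. After $k$ steps toward the same target, the agent plays that target with probability at least $1-\Pi_k$. If it plays its target at a revision, the target is unchanged. Generate these choices from independent uniform variables. From any state, the probability that no agent changes its target after its first revision is then at least
\[
\Big(\Exp\prod_{k\ge1}(1-\Pi_k)\Big)^n .
\]
This is positive, because $\sum_k\Exp\Pi_k<\infty$. By L\'evy's zero--one law, the targets are almost surely eventually constant. So the state converges to some $s_\alpha$. Let $f_\alpha(z)$ be the probability of this limit, starting from $z$.

\emph{Continuity of $f_\alpha$.} Couple the chains from $(a,x)$ and $(a,x')$, using the same schedule, the same steps and maximally coupled targets. As long as the targets agree, the distance $d=\sum_i|x_i-x'_i|_1$ contracts in mean by the factor $1-\Exp W/n$ per round. The targets separate in a given round with probability at most the current $d$. Hence
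\[
|f_\alpha(a,x)-f_\alpha(a,x')|\le\frac{n}{\Exp W}\sum_i|x_i-x'_i|_1 .
\]

\emph{The limit.} Since $P_0f_\alpha=f_\alpha$, invariance gives $\mu_\lambda[Rf_\alpha]=\mu_\lambda[f_\alpha]$. The state space is compact. Any weak limit point of $\mu_\lambda$ is invariant for $P_0$, and so has the form $\sum_\alpha\pi(\alpha)\delta_{s_\alpha}$. Passing to the limit gives $\pi=\pi\hat P$, where $\hat P(\alpha,\alpha')\df Rf_{\alpha'}(s_\alpha)$.

\emph{Computation of $\hat P$.} From $s_\alpha$, agent $i$ trembles to a given $b\ne a\df\alpha_i$ with probability $1/(nm_i)$. Afterwards the other agents never change their states, and agent $i$ uses only $a$ and $b$. Put $p=u_i(\alpha)$, $q=u_i(b,\alpha_{-i})$ and $y=x_{ib}$. Observe the target and $y$ just before each strategy update of agent $i$. The first observation is $(b,0)$, and the observations converge to $(a,0)$ or to $(b,1)$. Define
\begin{gather*}
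J(y)=\frac1\epsilon\int_0^ye^{(p-q)v/\epsilon}dv,\\
H_a(y)=qJ(y),\qquad H_b(y)=1+pJ(y).
\end{gather*}
Then $H_b-H_a=\epsilon J'$. A target update turns $b$ into $a$ with probability $(1-y)p$, and $a$ into $b$ with probability $yq$. Starting from $b$ and from $a$, the expected values of $H$ after this update are, respectively,
\begin{align*}
H_b-\epsilon(1-y)pJ'&=H_b-\epsilon\,\partial_bH_b,\\
H_a+\epsilon\,yqJ'&=H_a-\epsilon\,\partial_aH_a .
\end{align*}
For either target $c$, integration by parts along its flow gives
\[
\Exp\big[(H_c-\epsilon\,\partial_cH_c)(\phi_{\epsilon E}(y))\big]=H_c(y).
\]
So $H$, evaluated at the observations, is a bounded martingale. It starts at $H_b(0)=1$ and converges to $0$ or to $1+pJ(1)$. The second limit therefore has probability $\rho(p,q)$. This gives the stated $\hat P$. It is irreducible because $\rho>0$, so the limit point is unique.\hfill$\square$

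\end{document}
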